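# Weakening the monotonicity in the conjugate formula for composed functions: spectrahedral cones and rational slack lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual formula for the conjugate of $f\circ F$, with multipliers in the dual cone $K^*$, requires $F$ to be $K$-convex and $f$ to be $K$-increasing. For a pointed closed convex cone $K$ we determine the closed convex subcones $M$ for which monotonicity with respect to $M$ can be enough. The inner function is assumed continuous on a convex subset of $\mathbb R^n$, with a compactness condition on its sublevel sets and without differentiability. A suitable $F$ exists if and only if $K^*$ is the intersection of $M^*$ with a spectrahedral cone. The necessity already follows from a zero duality gap for all linear objectives and all right-hand sides near one value of $F$. Under this local hypothesis we also prove that $F$ is rigid. For each non-isolated extreme ray of $K$ outside $M$, every relative interior point of the domain mapped near that value lies on a segment along which $F$ moves only parallel to the ray, according to a rational operator convex function.

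**Keywords.** Conjugate functions, composed optimization problems, cone-convex functions, hidden convexity, spectrahedral cones

**AMS subject classification (2020).** 49N15, 52A41, 90C22, 90C46

## 1 Introduction

Let $K\subseteq\mathbb R^k$ be a closed convex cone, $F:E\to\mathbb R^k$ a $K$-convex function and $f$ a $K$-increasing convex function. Duality for composed problems rests on the formula

$$(f\circ F)^*_E(p)=\inf_{\beta\in K^*}\big\{f^*(\beta)+(\beta^TF)^*_E(p)\big\},\tag{1}$$

and much effort has gone into reducing its hypotheses. After earlier versions such as [8], Boţ, Grad and Wanka [4] showed that in finite dimensions a relative interior condition can replace the closedness and interior point assumptions. Burke, Hoheisel and Nguyen [5], following Pennanen [16], require the monotonicity only upwards from the range of $F$. Gissler and Hoheisel [11] study the smallest cone with respect to which $F$ is convex, and when the closed convex hull of its graph is its $K$-epigraph. Vielma [21] replaces the cone assumptions by the convexity of a perturbation function. All these versions of (1) assume enough to make $f\circ F$ convex.

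The formula can, however, survive the loss of convexity. For $F(X)=XX^T$ on square matrices it needs no monotonicity at all. This reflects the exactness of semidefinite relaxations, studied by Barvinok [1], Pataki [15], Beck [2], and Wang and Kılınç-Karzan [22]. The eigenvalue map behaves similarly on part of its range (cf. [14]). In these examples the semidefinite structure is built into the data. We ask whether other cones and other inner functions can produce the same hidden convexity.

We answer the question about cones for pointed $K$ and for continuous $F$ satisfying a compactness condition (Definition 2). Monotonicity with respect to a smaller cone $M$ is enough for some such $F$ exactly when $K^*$ is obtained from $M^*$ by adding a linear matrix inequality, without auxiliary variables (Theorem 1). The necessity is local in the right-hand side, holds on any convex domain and uses no smoothness. For the exponential cone, for instance, no smaller cone is ever enough.

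Our second result concerns the inner function. Under the same local hypothesis, $F$ must be rational along a segment through each relevant point, for each non-isolated extreme ray of $K$ outside $M$ (Theorem 2). As a consequence, the Hessian of $F$ at almost any one of these points supplies the matrix inequality, up to finitely many linear inequalities (Theorem 3).

The proofs use several known ideas. The construction for the sufficiency is a perturbation argument of the kind found in [1], [15] and [22]. For the necessity we estimate the Hessian measure of $F$ by a polyhedral approximation related to the one of Caravenna and Daneri [6], and then pass to finitely many points by an $\varepsilon$-net argument (cf. [12]). The rigidity theorem uses the linearization of the homogeneous Monge-Ampère equation by partial conjugation (cf. [19]).

Section 2 translates (1) into a statement about convex hulls. Section 3 characterizes the cones and Section 4 treats the inner function. Conclusions and references end the paper.

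## 2 The composed problem with a smaller monotonicity cone

### 2.1 Preliminaries

For $g:E\to\mathbb R$ we write $g_E^*(p)=\sup_{x\in E}\{p^Tx-g(x)\}$. The dual cone of a set $C$ is $C^*=\{\beta:\beta^Tc\ge0\ \forall c\in C\}$.

Throughout, $K\subseteq\mathbb R^k$ is a pointed closed convex cone, possibly with empty interior, and $M\subsetneq K$ is a closed convex cone, possibly $\{0\}$. We fix $\beta_0\in\operatorname{int}(K^*)$ and put

$$\Delta=\{e\in K:\beta_0^Te=1\},\qquad R=\operatorname{ext}(\Delta)\setminus M.$$

The set $\Delta$ is a compact base of $K$, and the non-empty set $R$ represents the extreme rays of $K$ outside $M$. Since $K$ is pointed, the sum of two closed convex subcones of $K$ is closed.

**Definition 1.** A function $f:\mathbb R^k\to\overline{\mathbb R}$ is *$M$-increasing* if $f(y)\le f(y+m)$ for all $y\in\mathbb R^k$ and $m\in M$. A function $F:E\to\mathbb R^k$ on a non-empty convex set $E\subseteq\mathbb R^n$ is *$K$-convex* if $\sum_i\lambda_iF(x_i)-F(\sum_i\lambda_ix_i)\in K$ for every convex combination of points of $E$.

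**Definition 2.** A $K$-convex function $F$ is *admissible* if it is continuous on $E$ and $\{x\in E:F(x)\in Y_0-K\}$ is compact for every compact $Y_0\subseteq\mathbb R^k$.

For continuous $F$ it suffices that $\beta^TF$ has compact sublevel sets for some $\beta\in K^*$. We abbreviate $u=\beta_0^TF$. Since $K^*$ spans $\mathbb R^k$, the components of $F$ are differences of convex functions.

For a tuple $A=(A_1,\dots,A_k)$ of real symmetric matrices of order $s$ we write

$$A(\beta)=\sum_{l=1}^k\beta_lA_l,\qquad Q_A(d)=(d^TA_1d,\dots,d^TA_kd)^T.$$

Cones of the form $\{\beta:A(\beta)\succeq0\}$ are called *spectrahedral*.

*Remark 1.* Suppose that $A(\beta)\succeq0$ for all $\beta\in K^*$. Then $Q_A$ takes its values in $K$. As $cA(\beta_0)\pm A_l\succeq0$ for large $c$, every $A_l$ vanishes on $\ker A(\beta_0)$. Removing this kernel makes $A(\beta_0)$ positive definite without changing the spectrahedral cone or the range of $Q_A$. In particular, this range is closed.

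### 2.2 Duality and exactness

Let $F$ be admissible. For $p\in\mathbb R^n$ and $y\in\mathbb R^k$ consider the problem

$$(P_{p,y})\qquad\sup_{\substack{x\in E,\\ F(x)\in y-M}}p^Tx,$$

which is in general not convex, and its dual

$$(D_{p,y})\qquad\inf_{\beta\in K^*}\big\{\beta^Ty+(\beta^TF)^*_E(p)\big\}.$$

The equality $v(P_{p,y})=v(D_{p,y})$ of the optimal values is formula (1) for the indicator function of $y-M$. We introduce the compact sets

$$S(y)=\{x\in E:F(x)\in y-K\},\qquad S_M(y)=\{x\in E:F(x)\in y-M\}.$$

**Definition 3.** The function $F$ is *$M$-exact* at $y$ if $S(y)=\operatorname{conv}(S_M(y))$, that is, if every extreme point of $S(y)$ lies in $S_M(y)$.

For proper convex $f$ we use a constraint qualification of the type considered in [4],

$$(CQ)\qquad\operatorname{ri}(F(E)+K)\cap\operatorname{ri}(\operatorname{dom}(f))\neq\emptyset.$$

**Proposition 1.** *Let $F$ be admissible.*

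*(a) One has $v(P_{p,y})=v(D_{p,y})$ for all $p$ if and only if $F$ is $M$-exact at $y$.*

*(b) Let $f$ be proper, convex and $M$-increasing, with $(CQ)$ fulfilled. If $F$ is $M$-exact on $\operatorname{dom}(f)$, then (1) holds for all $p$ and the infimum is attained.*

*(c) If (1) holds for all $p$ and all real-valued $M$-increasing convex $f$, then $F$ is $M$-exact on $\mathbb R^k$.*

**Proof.** Let $V_p(y)=\sup_{x\in S(y)}p^Tx$. By admissibility this is a proper, upper semicontinuous, concave function with domain $F(E)+K$. Moreover,

$$\sup_y\{V_p(y)-\beta^Ty\}=\begin{cases}(\beta^TF)^*_E(p),&\text{if }\beta\in K^*,\\+\infty,&\text{otherwise.}\end{cases}\tag{2}$$

Biconjugation gives $v(D_{p,y})=V_p(y)$, and (a) follows by comparing support functions.

In (b), every finite value $V_p(y)$ with $y\in\operatorname{dom}(f)$ is attained at some $x\in S_M(y)$, where $f(F(x))\le f(y)$. Since also $p^Tx\le V_p(F(x))$ on $E$, we get $(f\circ F)^*_E(p)=\sup_y\{V_p(y)-f(y)\}$. Now apply Fenchel's duality theorem ([18, Theorem 31.1]) and (2).

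For (c), let $S(y)\neq\emptyset$ and take $f=j\operatorname{dist}(\cdot,y-M)$ with $j\in\mathbb N$. The right-hand side of (1) is at least $V_p(y)$. Hence there are $x_j\in E$ with

$$p^Tx_j-j\delta_j\ge V_p(y)-1/j,\qquad\delta_j=\operatorname{dist}(F(x_j),y-M).$$

We have $x_j\in S_M(y_j)$ for some $y_j$ with $\|y_j-y\|=\delta_j$. As $V_p$ has an affine majorant, $p^Tx_j\le c(1+\delta_j)$ for a constant $c$, and so $\delta_j\to0$. By admissibility a subsequence of $(x_j)$ converges to some $x\in S_M(y)$ with $p^Tx\ge V_p(y)$. Thus (a) applies. □

Exact functions need not be quadratic, and exactness on an open set does not imply exactness everywhere.

*Example 1.* Let $M=\{0\}$.

(i) Let $K$ be the positive semidefinite cone and $F(X)=(I-XX^T)^{-1}$ on the square matrices of operator norm less than one. The set $S(Y)$ is non-empty only for $Y\succeq I$. It then consists of the matrices $(I-Y^{-1})^{1/2}Z$ with $\|Z\|\le1$, and $F$ equals $Y$ when $Z$ is orthogonal. So $F$ is admissible and everywhere exact.

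(ii) Let $F(X)$ be the non-increasing vector of eigenvalues of a symmetric matrix of order $k\ge3$. Let $K$ consist of the vectors with non-negative partial sums and total sum zero. By majorization theory, $F$ is admissible and exact at every non-increasing $y$. It is not exact at $y=(2,-2,0,\dots,0)^T$, where $0\in S(y)$ but $S_M(y)=\emptyset$.

Exactness will enter the necessity proofs only through the next statement.

**Lemma 1.** *Let $x\in E$, $e\in R$ and $\tau>0$, and let $F$ be $M$-exact at $F(x)+\tau e$. Then $x=\sum_i\lambda_ix_i$ is a convex combination, with positive weights, of at most $n+1$ points $x_i\in E$ such that $F(x_i)=F(x)+\tau e$.*

**Proof.** Exactness and Carathéodory's theorem give such a combination with $F(x_i)=F(x)+\tau e-m_i$ and $m_i\in M$. Then

$$\tau e=\sum_i\lambda_im_i+\Big(\sum_i\lambda_iF(x_i)-F(x)\Big).$$

All summands lie in $K$ and $e$ spans an extreme ray. Hence $m_i\in M\cap\mathbb R_+e=\{0\}$. □

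## 3 The cones for which the monotonicity can be weakened

### 3.1 The characterization

**Theorem 1.** *Let $K$ be a pointed closed convex cone and $M\subsetneq K$ a closed convex cone. The following statements are equivalent.*

*(a) There is an admissible $F$ such that (1) holds for all $p$ and all proper $M$-increasing convex $f$ that fulfil $(CQ)$.*

*(b) There is an admissible $F$ which is $M$-exact on an open set $Y\subseteq\mathbb R^k$ meeting $F(E)$.*

*(c) There are real symmetric matrices $A_1,\dots,A_k$ such that*

$$K^*=\{\beta\in M^*:A(\beta)\succeq0\}.$$

*If the matrices in (c) have order $s$, then (a) holds with a quadratic function of at most $s+k-1$ variables.*

**Proof.** The implication (a) ⇒ (b) follows from Proposition 1(c), and (b) ⇒ (c) is proved in the next subsection.

Assume (c). By Remark 1 we may take $A(\beta_0)\succ0$. The cone $\Sigma=\operatorname{conv}(Q_A(\mathbb R^s))$ is generated by a compact subset of $\Delta$, so it is closed. The closed cone $M+\Sigma$ has the dual $K^*$, whence $K=M+\Sigma$. Therefore $R\subseteq Q_A(\mathbb R^s)$. Consider the $K$-convex function

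$$F(w,z)=Q_A(w)+z,\qquad(w,z)\in\mathbb R^s\times\beta_0^\perp.$$

If $F(w,z)+\kappa=y$ with $\kappa\in K$, then $w^TA(\beta_0)w+\beta_0^T\kappa=\beta_0^Ty$. For bounded $y$ this bounds $w$ and $\kappa$, and then $z$. So $F$ is admissible.

Suppose that $(w,z)\in S(y)$ and $\kappa=y-F(w,z)\notin M$. Decomposing $\kappa$ along extreme rays, we find $e=Q_A(d)\in R$ and $\tau>0$ with $\kappa-\tau e\in K$. As $\mathbb R^k=\mathbb Re\oplus\beta_0^\perp$, we can write

$$Q_A(w+td)=Q_A(w)+t(\alpha e+z')+t^2e,\qquad z'\in\beta_0^\perp.$$

Then $F(w+td,z-tz')=F(w,z)+(\alpha t+t^2)e$, so these points lie in $S(y)$ for small $|t|$. Since $d\ne0$, the point $(w,z)$ is not extreme. Thus $F$ is everywhere $M$-exact, and Proposition 1(b) gives (a). □

### 3.2 The necessity of the matrix inequality

Assume (b). Passing to the affine hull, we may suppose that $\operatorname{int}(E)\neq\emptyset$, and Lemma 1 shows that $n\ge1$. We prove that each $e\in R$ occurs as a second derivative of $F$ on a set whose measure is bounded below independently of $e$.

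By continuity there is $x_0\in\operatorname{int}(E)$ with $F(x_0)\in Y$. Choose a closed ball $Y_0\subseteq Y$ centered at $F(x_0)$, then $\tau>0$, and then an $n$-simplex $B\subseteq\operatorname{int}(E)$ such that

$$F(B)\cup(F(B)+\tau\Delta)\subseteq Y_0,\qquad\max_Bu-\min_Bu\le\tau/4.$$

The set $\Omega=\operatorname{conv}(F^{-1}(Y_0))$ is a compact subset of $E$. By uniform continuity there is $\rho\in(0,1)$ with

$$|u(x+\rho(v-x))-u(v)|\le\tau/4\qquad\forall x,v\in\Omega.\tag{3}$$

The compact set $\Omega_0=\{x+t(v-x):x\in B,\ v\in\Omega,\ 0\le t\le\rho\}$ lies in $\operatorname{int}(E)$ by [18, Theorem 6.1]. Let $\Omega_1$ be a bounded open neighborhood of $\Omega_0$ with closure in $\operatorname{int}(E)$.

The distributional Hessian of a convex function is a positive semidefinite matrix of Radon measures ([10, Section 6.3]). Let $\mu$ be the sum of the total variations on $\Omega_1$ of all second derivatives of the components of $F$. Then $\mu$ is finite and

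$$D^2(\beta^TF)=H_z(\beta)\,d\mu(z)\quad\text{on }\Omega_1$$

for a bounded Borel family $H_z$ of $k$-tuples of symmetric matrices. Using a countable dense subset of $K^*$ and setting $H_z=0$ on a null set, we may assume that $H_z(\beta)\succeq0$ for all $z$ and all $\beta\in K^*$. Put $Q_z=Q_{H_z}$ and

$$Z_e=\{z\in\Omega_1:e\in Q_z(\mathbb R^n)\}.$$

This set is Borel, being the preimage of a semialgebraic set under $z\mapsto H_z$.

**Lemma 2.** *There is $c>0$ such that $\mu(Z_e)\ge c$ for all $e\in R$.*

**Proof.** Fix $e\in R$ and $\varepsilon>0$, and let $\Delta_\varepsilon=\{e'\in\Delta:\|e'-e\|\ge\varepsilon\}$. Since $e$ is extreme, the point $(e,1/8)$ lies outside the compact convex hull of $(\Delta\times\{0\})\cup(\Delta_\varepsilon\times\{1\})$. This hull contains $(e,0)$, so a strictly separating hyperplane is the graph of an affine function lying above the hull. Affine functions on $\Delta$ are restrictions of linear ones. We obtain

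$$\beta\in K^*,\qquad\beta^Te\le1/8,\qquad\beta^Te'\ge1\quad\forall e'\in\Delta_\varepsilon.\tag{4}$$

Let $w=\beta^TF$. Divide $B$ into finitely many simplices on each of which $w$ varies by at most $\tau/8$. Apply Lemma 1 to all their vertices and collect the resulting points in a finite set $P\subseteq\Omega$. Then $B\subseteq\operatorname{conv}(P)$ and

$$u(v)\ge u(x)+3\tau/4\qquad\forall v\in P,\ x\in B.\tag{5}$$

Let $\hat w$ be the convex envelope of $w|_P$. By (4), $\hat w\le w+\tau/8$ at the vertices of the subdivision. Hence $\hat w\le w+\tau/4$ on $B$.

Triangulating the regions where the polyhedral function $\hat w$ is affine, we divide $\operatorname{conv}(P)$ into $n$-simplices $\sigma$ with disjoint interiors and with vertices in $P$ at which $\hat w=w$. For $x$ interior to such a simplex, let $v_0,\dots,v_n$ be its vertices and $\lambda_i(x)$ the barycentric coordinates of $x$. For continuous $g$ on $\Omega_0$ define

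$$J(g)=\int_B\Big[\sum_{i=0}^n\lambda_i(x)\,g\big(x+\rho(v_i-x)\big)-g(x)\Big]dx.$$

For $g=u$ the integrand is at least $\tau/2$, by (3) and (5). For $g=w$ it is at most $\rho(\hat w(x)-w(x))\le\tau/4$, by convexity. Thus

$$J(u-w)\ge\tau\operatorname{vol}(B)/4.\tag{6}$$

Let $\Lambda$ denote the positive part of the largest eigenvalue of a symmetric matrix. For $g$ of class $C^2$ near $\Omega_0$, the first-order terms in Taylor's formula cancel, because $\sum_i\lambda_i(x)(v_i-x)=0$. So the integrand of $J(g)$ is at most

$$\operatorname{diam}(\Omega)^2\sum_{i=0}^n\int_0^\rho\Lambda\big(\nabla^2g(x+t(v_i-x))\big)\,dt.$$

The homothety $x\mapsto x+t(v_i-x)$ sends $B\cap\sigma$ into $\Omega_0\cap\sigma$ and has Jacobian $(1-t)^n$. Summation over the simplices gives

$$J(g)\le C_0\int_{\Omega_0}\Lambda(\nabla^2g)\,dx,\qquad C_0=(n+1)\operatorname{diam}(\Omega)^2(1-\rho)^{-n}.$$

We apply this to mollifications of $u-w$. Since $\Lambda$ is non-negative and sublinear, Jensen's inequality and (6) yield in the limit

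$$\tau\operatorname{vol}(B)/4\le C_0\int_{\Omega_1}\Lambda\big(H_z(\beta_0-\beta)\big)\,d\mu(z).$$

As $H_z(\beta)\succeq0$, the integrand is at most $C_1=1+\sup_z\Lambda(H_z(\beta_0))$. Where it is positive, there is $d$ with $1=\beta_0^TQ_z(d)>\beta^TQ_z(d)$, and (4) gives $\|Q_z(d)-e\|<\varepsilon$. Therefore

$$\mu\big(\{z:\operatorname{dist}(e,Q_z(\mathbb R^n))<\varepsilon\}\big)\ge c:=\frac{\tau\operatorname{vol}(B)}{4C_0C_1}.$$

The constant $c$ depends neither on $e$ nor on $\varepsilon$. The ranges $Q_z(\mathbb R^n)$ are closed by Remark 1, so the assertion follows as $\varepsilon\downarrow0$. □

We need two known facts. The fibers of a semialgebraic set form a class of finite Vapnik-Chervonenkis dimension ([9, Chapter 5]). For a countable class of events with finite Vapnik-Chervonenkis dimension, the relative frequencies in independent samples converge almost surely to the probabilities, uniformly over the class ([20]).

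**Proof of (b) ⇒ (c).** The set $\{(A,e):e\in Q_A(\mathbb R^n)\}$ is semialgebraic, so the class of the sets $Z_e$ has finite Vapnik-Chervonenkis dimension. Let $R_0$ be a countable dense subset of $R$. Sampling from $\mu/\mu(\Omega_1)$ and using Lemma 2, we find a finite set $\{z_1,\dots,z_N\}$ that meets $Z_e$ for every $e\in R_0$. As the ranges are closed,

$$R\subseteq\bigcup_{j=1}^NQ_{z_j}(\mathbb R^n).$$

Let $A(\beta)$ be the block diagonal matrix with blocks $H_{z_j}(\beta)$. Every $\beta\in K^*$ lies in $M^*$ and satisfies $A(\beta)\succeq0$. Conversely, these two conditions make $\beta$ non-negative on $M$ and on $R$, hence on $\operatorname{ext}(\Delta)$ and on $K$. □

### 3.3 Special cases

*Example 2.* For $M=\{0\}$, condition (c) says that $K$ is a linear image of a positive semidefinite cone. It fails for the epigraph of the $\ell_{4/3}$-norm on $\mathbb R^2$, because the unit ball of the $\ell_4$-norm is not a spectrahedron ([13]). It also fails for the completely positive matrices of any order at least two. Indeed, spectrahedral cones are facially exposed ([17]), while $\operatorname{diag}(1,0,\dots,0)$ spans a non-exposed extreme ray of the copositive cone.

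*Example 3.* The exponential cone $K$ is the closed convex cone generated by the vectors $(t,1,\exp t)^T$, $t\in\mathbb R$. Any $M\subsetneq K$ misses these vectors for all $t$ in some interval. The multiplier

$$\beta(t)=(-\exp t,\ (t-1)\exp t,\ 1)^T\in K^*$$

vanishes on $K$ only along the corresponding ray, so it lies in $\operatorname{bd}(K^*)\cap\operatorname{int}(M^*)$ for these $t$. If (c) held with $A(\beta_0)\succ0$, the non-zero homogeneous polynomial $\det A$ would vanish at these points. This is impossible, since $t$ and $\exp t$ are algebraically independent functions. So (a) and (b) fail for every $M\subsetneq K$.

*Remark 2.* The open set in (b) cannot be replaced by a point. For any $K$ and any $e\in\Delta$, the function $F(x)=\|x\|^2e$ is admissible and $\{0\}$-exact at $e$.

The compactness in Definition 2 cannot be omitted either. Take a dense sequence $(e_j)_{j\ge1}$ in $\Delta$ and, on $\mathbb R^k\times\mathbb R\times\mathbb R^k$,

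$$F(x,\xi,z)=G(x,\xi)+z,\qquad G(x,\xi)=\sum_j2^{-j}\exp\big(x^Te_j-\xi\|e_j\|^2\big)e_j.$$

Then $(f\circ F)^*(p,q)=f^*(q)+(q^TG)^*(p)$, which is (1) when $q\in K^*$. Otherwise $q^Te_i<0$ for some $i$, and $q^TG(2te_i,t)$ tends exponentially to $-\infty$ as $t\to+\infty$. Both sides of (1) are then $+\infty$. So (1) holds for all proper convex $f$, whatever $K$ is.

## 4 The structure of the inner function

In this section $F$ is admissible and $M$-exact on an open set $Y$ meeting $F(E)$. We again pass to the affine hull of $E$, and put

$$O=\{x\in\operatorname{int}(E):F(x)\in Y\},\qquad\partial_M=\operatorname{bd}(K^*)\cap\operatorname{int}(M^*).$$

### 4.1 Multipliers on the curved part of the boundary

Let $\Gamma$ be the set of points near which $\partial_M$ is a $C^\infty$ hypersurface with non-zero second fundamental form. For $\beta\in\Gamma$ there is a unique $e(\beta)\in\Delta$ orthogonal to $\beta$. There is also a smooth curve $\beta(\theta)$ in $\Gamma$ with

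$$\beta(0)=\beta,\qquad\beta''(0)^Te(\beta)=1.\tag{7}$$

The sign is positive because $\beta(\theta)^Te(\beta)\ge0$.

**Lemma 3.** *All but finitely many points of $R$ lie in $\operatorname{cl}(e(\Gamma))$. In particular, so does every $e\in R$ that is not isolated in $\operatorname{ext}(\Delta)$.*

**Proof.** Take $A$ as in Theorem 1(c), with $A(\beta_0)\succ0$. The product $h$ of the distinct irreducible factors of $\det A$ vanishes on the topological hypersurface $\partial_M$. The common zeros of $h$ and $\nabla h$ form a set of dimension at most $k-2$, which is nowhere dense in $\partial_M$. Near its other points $\partial_M$ is smooth.

If the second fundamental form vanishes on a connected open piece, that piece lies in a supporting hyperplane of $K^*$ defined by a linear factor of $h$. Let $I\subseteq\Delta$ be the finite set of normals of these hyperplanes, and let $C=I\cup\operatorname{cl}(e(\Gamma))$. Each $\beta$ in a dense subset of $\partial_M$ is orthogonal to some point of $C$. By compactness the same holds for every $\beta\in\partial_M$.

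If $\gamma\in M^*\setminus K^*$, the open segment from $\beta_0$ to $\gamma$ meets $\partial_M$. Hence $\gamma^Te<0$ for some $e\in C$. This proves $K^*=M^*\cap C^*$, so $K$ is the sum of $M$ and the convex cone generated by $C$. Thus $R\subseteq C$. The last assertion follows because $R$ is open in $\operatorname{ext}(\Delta)$. □

For $\beta\in\Gamma$ and $x\in O$, let $L(\beta,x)$ be the largest relatively open convex subset of $\operatorname{int}(E)$ that contains $x$ and on which $\beta^TF$ is affine. It exists by [18, Theorem 18.2], applied to the epigraph. Since $K\cap\beta^\perp=\mathbb R_+e(\beta)$, the function $F$ is affine modulo $\mathbb Re(\beta)$ on every convex set on which $\beta^TF$ is affine.

Take the points $x_i$ of Lemma 1 for $e=e(\beta)\in R$ and small $\tau$. The convex function $\beta^TF$ attains its maximum over $\operatorname{conv}\{x_i\}$ at the relative interior point $x$, so it is constant there. Consequently

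$$\operatorname{ri}(\operatorname{conv}\{x_i\})\subseteq L(\beta,x),\qquad F(\operatorname{conv}\{x_i\})\subseteq F(x)+\mathbb Re(\beta),\tag{8}$$

and $\dim L(\beta,x)\ge1$. We now show that the remaining component of $F$ is given by a Schur complement.

**Proposition 2.** *For a dense set of pairs $(\beta,x)\in\Gamma\times O$ one has, on the whole of $L(\beta,x)$,*

$$F=a+(b^TT^{-1}b)\,e(\beta),\tag{9}$$

*where $a$, $b$ and $T$ are affine functions and the values of $T$ are positive definite matrices of order at most $n-1$.*

**Proof.** Let $\Gamma'\times O'$ be a non-empty open subset of $\Gamma\times O$. Let $\nu\ge1$ be the minimum of $\dim L$ on it, attained at $(\bar\beta,\bar x)$. Choose coordinates $x=(t,z)\in\mathbb R^\nu\times\mathbb R^r$ in which $L(\bar\beta,\bar x)$ is parallel to $\mathbb R^\nu\times\{0\}$. The case $r=0$ is allowed. Consider the partial conjugate

$$g_t(\beta,q)=\sup\{q^Tz-\beta^TF(t,z):(t,z)\in\operatorname{int}(E)\}.$$

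Call $(t,\beta,q)$ *regular* if the set $Z(t,\beta,q)$ of maximizers is non-empty and compact. On the boundary of a small compact neighborhood of this set, the concave objective stays below its maximum. Hence regularity is an open condition, and $Z$ is upper semicontinuous at regular triples.

*Step 1: the partial conjugate is affine in $t$.* Write $\bar x=(\bar t,\bar z)$. The function $\bar\beta^TF(\bar t,\cdot)$ is affine on no segment centered at $\bar z$. So $\bar z$ gives an extreme point of the epigraph of its restriction to a small closed ball around $\bar z$. By Straszewicz's theorem ([18, Theorem 18.6]) there are exposed points arbitrarily near. Hence, for some $\bar q$, the set $\{\bar t\}\times Z(\bar t,\bar\beta,\bar q)$ is a single point of $O'$.

We can therefore choose an open ball $D_0$ around $\bar t$ and a non-empty open set $W\subseteq\Gamma'\times\mathbb R^r$ such that all triples in $D_0\times W$ are regular and satisfy $\{t\}\times Z(t,\beta,q)\subseteq O'$.

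Take such a triple and an extreme point $z$ of $Z(t,\beta,q)$. The set $L(\beta,(t,z))$ has no non-zero direction in $\{0\}\times\mathbb R^r$, since a short segment centered at $z$ in that direction would consist of maximizers. Its dimension is at least $\nu$, so it is the graph of an affine map over a neighborhood of $t$. Evaluating the objective on this graph gives an affine minorant of the concave function $t'\mapsto g_{t'}(\beta,q)$ near $t$, with equality at $t$. The two functions must agree near $t$. Thus $t\mapsto g_t(\beta,q)$ is affine on $D_0$ for every $(\beta,q)\in W$.

*Step 2: the choice of $(\beta,q)$.* Fix $t$. Near a pair for which $(t,\beta,q)$ is regular, and in a chart of $\Gamma$, the function $g_t$ is a supremum of functions with uniformly bounded second derivatives. It is thus convex up to a quadratic term. By Alexandrov's theorem ([10, Section 6.4]) it has a second-order Taylor expansion at almost every such pair. Moreover, a second-order Taylor polynomial of a function at a density point of its zero set vanishes.

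Discarding countably many null sets, we can therefore fix $(\beta,q)\in W$ with two properties.

(i) The function $g_t$ has a second-order expansion at $(\beta,q)$ for every $t\in\mathbb Q^\nu$ for which $(t,\beta,q)$ is regular.

(ii) Every linear relation with rational coefficients among finitely many of these values $g_t(\beta,q)$ also holds among the corresponding Taylor polynomials.

Let $\ell$ be the affine function that agrees with $t\mapsto g_t(\beta,q)$ on $D_0$. By concavity, $q^Tz-\beta^TF(t,z)\le\ell(t)$ on $\operatorname{int}(E)$. The set $C$ where equality holds is convex. Its projection $D$ onto $\mathbb R^\nu$ contains $D_0$, and its fiber over $t\in D$ is $Z(t,\beta,q)$.

For rational $t\in D_0$ this fiber is a single point, because $g_t$ is differentiable in $q$. Hence $C$ is the graph of an affine map $\zeta$ over $D$, and $(t,\beta,q)$ is regular for all $t\in D$. For $x=(\bar t,\zeta(\bar t))\in O'$ we have $L(\beta,x)=\operatorname{ri}(C)$.

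*Step 3: comparison of second-order terms.* Take a curve as in (7). For rational $t\in\operatorname{int}(D)$, property (i) gives

$$g_t(\beta(\theta),q+\eta)=\ell(t)+\theta a_1(t)+\eta^T\zeta(t)+\tfrac12\big(\theta^2a_2(t)+2\theta\,b(t)^T\eta+\eta^TT(t)\eta\big)+o(\theta^2+\|\eta\|^2).$$

As $\ell$ is affine, (ii) shows that $a_1$, $a_2$, $b$ and $T$ are restrictions of affine functions of $t$. Put $z=\zeta(t)$. The Fenchel-Young inequality reads

$$\beta(\theta)^TF(t,z)\ge(q+\eta)^Tz-g_t(\beta(\theta),q+\eta),\tag{10}$$

with equality at $(\theta,\eta)=(0,0)$. We insert $\eta=\theta\xi$. The terms of first order in $\theta$ must agree, and those of second order give

$$\beta''(0)^TF(t,z)\ge-a_2(t)-2b(t)^T\xi-\xi^TT(t)\xi\qquad\forall\xi\in\mathbb R^r.\tag{11}$$

Equality holds here for some $\xi$. Indeed, $F(t,\cdot)$ is locally Lipschitz, and its generalized Jacobian $\mathcal J$ at $z$ satisfies

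$$\partial(\gamma^TF(t,\cdot))(z)=\{G^T\gamma:G\in\mathcal J\}\qquad\forall\gamma\in K^*$$

by [7, Theorem 2.6.6]. Choose $G\in\mathcal J$ with $G^T\beta=q$. Then (10) is an equality for $\eta=G^T(\beta(\theta)-\beta)$, and so (11) is an equality for $\xi=G^T\beta'(0)$.

The right-hand side of (11) is bounded above in $\xi$. Hence $T(t)\succeq0$ and $b(t)\perp\ker T(t)$. An affine family of positive semidefinite matrices on an open convex set has a constant kernel. Restricting $T$ and $b$ to its orthogonal complement and maximizing in (11), we obtain

$$\beta''(0)^TF(t,\zeta(t))=-a_2(t)+b(t)^TT(t)^{-1}b(t).$$

This holds for rational $t$, and by continuity on all of $\operatorname{int}(D)$. Since $F$ is affine modulo $\mathbb Re(\beta)$ on $C$, relation (7) gives (9). The order of $T$ is at most $r\le n-1$. □

### 4.2 Rational slack lines

A passage to the limit turns Proposition 2 into a statement about every point.

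**Theorem 2.** *Let $F$ be admissible and $M$-exact on an open set $Y$. Let $x\in\operatorname{ri}(E)$ satisfy $F(x)\in Y$, and let $e\in R$ be non-isolated in $\operatorname{ext}(\Delta)$. Then there is $d\neq0$ such that, for all $t$ near $0$,*

$$F(x+td)=F(x)+\Big(c_0t+\sum_{l=1}^{n-1}\frac{c_lt^2}{1-\alpha_lt}\Big)e,\tag{12}$$

*where $c_0,\alpha_1,\dots,\alpha_{n-1}$ are real and $c_1,\dots,c_{n-1}$ are non-negative and not all zero.*

**Proof.** By Lemma 3 and Proposition 2 there are pairs $(\beta^j,x^j)$ satisfying (9) with $x^j\to x$ and $e^j=e(\beta^j)\to e$. Fix $\tau>0$ so small that $F(x^j)+\tau e^j$ stays in a compact subset of $Y$ for large $j$. Lemma 1 gives

$$x^j=\sum_i\lambda_i^jx_i^j,\qquad F(x_i^j)=F(x^j)+\tau e^j.$$

By admissibility we may assume that the number of terms is constant, that $\lambda_i^j\to\lambda_i$ and that $x_i^j\to x_i\in E$. Then $x=\sum_i\lambda_ix_i$ and $u(x_i)=u(x)+\tau$.

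Fix $i$ with $\lambda_i>0$. By (8), the points $x^j+t(x_i^j-x^j)$ with $-\lambda_i^j<t<1$ lie in $L(\beta^j,x^j)$, and $F$ equals $F(x^j)+\varphi_j(t)e^j$ there for a scalar function $\varphi_j$. On this segment a congruence brings the matrix $T$ in (9) to the form $\operatorname{diag}(1-\alpha_l^jt)$, where $-1/\lambda_i^j\le\alpha_l^j\le1$. For real numbers $b,b',\alpha$ we have

$$\frac{(b+b't)^2}{1-\alpha t}=b^2(1-\alpha t)+2b(b'+\alpha b)t+\frac{(b'+\alpha b)^2t^2}{1-\alpha t}.$$

So $\varphi_j$ has the form of the bracket in (12), with coefficients $c_0^j\in\mathbb R$ and $c_l^j\ge0$ for $l\ge1$.

For a fixed small $t>0$ the values $\varphi_j(\pm t)$ are bounded, and

$$\varphi_j(t)+\varphi_j(-t)\ge2t^2\sum_{l\ge1}c_l^j.$$

Hence all coefficients are bounded. Passing to a subsequence, we obtain (12) for $d=x_i-x$ and $-\lambda_i<t<1$, with non-negative $c_1,\dots,c_{n-1}$.

Suppose that these coefficients vanish for every $i$ with $\lambda_i>0$. By continuity at $t=1$ we then have $u(x+t(x_i-x))=u(x)+t\tau$ on $(-\lambda_i,1]$. A subgradient $\xi$ of $u$ at $x$ therefore satisfies $\xi^T(x_i-x)=\tau$ for all these $i$. This contradicts $\sum_i\lambda_i(x_i-x)=0$. □

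*Remark 3.* The scalar functions in (12) are operator convex near $0$, with a representing measure of at most $n-1$ atoms (cf. [3]). Poles do occur, as in Example 1(i). Isolated rays have to be excluded: for $K=\mathbb R^k_+$ the function $F(x)=(\cosh x_1,\dots,\cosh x_k)^T$ is admissible and everywhere $\{0\}$-exact, but it is rational on no segment.

Theorem 2 gives an explicit form of the matrix inequality. Recall that $F$ has a second-order expansion almost everywhere in $\operatorname{ri}(E)$, by Alexandrov's theorem.

**Theorem 3.** *Let $F$ be admissible and $M$-exact on an open set $Y$ meeting $F(E)$. Then the set $R_{\mathrm{iso}}$ of points of $R$ isolated in $\operatorname{ext}(\Delta)$ is finite. At every $x\in\operatorname{ri}(E)$ with $F(x)\in Y$ where $F$ has a second-order expansion,*

$$K^*=\big\{\beta\in M^*:\ \nabla^2(\beta^TF)(x)\succeq0,\ \ \beta^Te\ge0\ \ \forall e\in R_{\mathrm{iso}}\big\}.$$

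*If $R_{\mathrm{iso}}=\emptyset$ and $s$ is the least order of the matrices in Theorem 1(c), then the least number of variables of a function as in Theorem 1(a) or (b) lies between $s$ and $s+k-1$.*

**Proof.** The proof of Theorem 1 gives $K=M+\Sigma$, where $\Sigma\cap\Delta$ is compact, convex and semialgebraic. Let $e\in R_{\mathrm{iso}}$. The closure of $\operatorname{ext}(\Delta)\setminus\{e\}$ does not contain $e$, so neither does its convex hull. Strict separation shows that $K^*\cap e^\perp$ has non-empty interior in $e^\perp$ and that its relative interior points vanish on $K$ only along $\mathbb R_+e$. These points lie in $\partial_M$. Thus $\beta^Te$ divides the non-zero polynomial $\det A(\beta)$, where $A$ is normalized as in Remark 1. This is possible for only finitely many $e$.

The inclusion "$\subseteq$" follows from the convexity of $\beta^TF$ for $\beta\in K^*$. Conversely, for $e\in R\setminus R_{\mathrm{iso}}$ formula (12) gives

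$$d^T\nabla^2(\beta^TF)(x)\,d=2\Big(\sum_{l\ge1}c_l\Big)\beta^Te\qquad\forall\beta\in\mathbb R^k.$$

So every $\beta$ in the set on the right is non-negative on $\operatorname{ext}(\Delta)$. If $R_{\mathrm{iso}}=\emptyset$, this representation shows that $s\le n$. The upper bound is part of Theorem 1. □

## 5 Conclusions

For pointed cones and admissible inner functions, we have determined how far the monotonicity cone in formula (1) can be reduced. A reduction from $K$ to $M$ is possible exactly when $K^*$ differs from $M^*$ by a linear matrix inequality. Non-smooth functions, restricted domains and exactness on a small open set give no pairs of cones beyond those reached by quadratic functions. When no isolated extreme ray lies outside $M$, they save at most $k-1$ variables.

The inner function need not be quadratic, but each non-isolated extreme ray outside $M$ forces it to be rational along a segment through every relative interior point mapped into the open set of exactness. This is a necessary condition; we have not classified the locally exact functions completely. All results concern multipliers in $K^*$, as in (1), for which the Lagrangian is convex.
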